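# An Elementary Convergence Proof for Two Newton Methods for Minimizing a Sum of Euclidean Norms with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Toh and Sun gave two Newton methods for minimizing a sum of Euclidean norms over a polyhedron, and showed that strict complementarity is not needed for their quadratic convergence. We prove their convergence theorems, for the same algorithms, using only linear algebra, Taylor's formula and compactness. Under their two rank assumptions, the smoothing Newton method has bounded iterates and each accumulation point yields a solution. For the generalized damped Newton method, each accumulation point is stationary for the merit function. Either method converges quadratically if it accumulates at a solution satisfying a second order condition and a linear independence condition. Our second order condition is weaker than the original one.

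**Key Words.** sum of norms, smoothing Newton method, monotone mapping, strict complementarity, quadratic convergence

**AMS(MOS) subject classifications.** 90C33, 90C30, 65H10.

## 1 Introduction

Given $a_i\in\Re^d$ and $A_i\in\Re^{n\times d}$ for $i\in M=\{1,\dots,m\}$, we study the convex program

$$\min\ f(x)=\sum_{i\in M}\|a_i-A_i^Tx\|\quad\text{s.t.}\quad x\in X=\{x\in\Re^n: B_e^Tx=b_e,\ B^Tx\ge b\}.\tag{1.1}$$

Here $B_e\in\Re^{n\times l}$, $B=[B_1,\dots,B_\nu]\in\Re^{n\times\nu}$, and $X\neq\emptyset$. Write $A=[A_1,\dots,A_m]$, $a=(a_1;\dots;a_m)$ and $I(x)=\{i:B_i^Tx=b_i\}$. The standing assumptions of Zhou, Toh and Sun [19] are the following.

**(A1)** The rank of $A$ is $n$.

**(A2)** At each solution $x$ of (1.1), the columns of $[B_e,\ B_i\ (i\in I(x))]$ are linearly independent.

Overton [12], Calamai and Conn [1], and Qi and Zhou [15] obtained quadratic convergence for problems of this type under strict complementarity. The main result of [19] is that this hypothesis can be dropped; see [20] for the unconstrained case. It concerns two algorithms.

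- The smoothing Newton method, based on [13], has bounded iterates, and each accumulation point yields a solution. It converges quadratically if one of these solutions satisfies conditions (A3) and (A4) of section 2.
- The generalized damped Newton method, based on [4], has only stationary points of its merit function as accumulation points. It converges quadratically if one of them is a solution satisfying (A3) and (A4).

The proof in [19] has three parts. Convex duality shows that the optimality system has a nonempty bounded solution set. The convergence theorems are then stated without proof, by analogy with [15] and [4]. Finally, their nonsingularity hypotheses are checked by elimination in two matrices of $13\times13$ blocks.

General theory does not make this argument elementary. For regularization methods, the usual tools for passing from a bounded solution set to bounded iterates are the mountain pass theorem [6] and the degree theory of weakly univalent maps [8, 16]. Monotonicity has also been used for this purpose: by Sun [18] for Lipschitz mappings, by Huang, Qi and Sun [10] for linear problems, and by Huang [9] for nonlinear ones. Those results concern other algorithms, and the mapping that arises here is not globally Lipschitz.

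Our proof rests on the identity (2.4) and makes three simplifications.

1. *Boundedness follows by completing a square.* The smoothing method keeps its squared residual below a multiple of the smoothing parameter. This gives the estimate (4.5), which bounds the iterates before anything is known about their convergence. We need no topological theorem, and no prior knowledge that multipliers exist or are bounded.
2. *Nonsingularity needs no elimination.* By (2.4), the equations for a null vector split into a primal and a dual system, one for each hypothesis. One short lemma serves both algorithms.
3. *No nonsmooth calculus is needed.* The only nonsmooth function in either method is the norm of $\Re^2$, and every linearization of the norm is exact at the origin.

Several ingredients are known ideas. Testing a monotone mapping at an arbitrary point is Minty's device [11], and Lemma 2.3 verifies the recession condition of Crouzeix [3]. The sign argument that opens the proof of Lemma 2.2 is standard in regularity proofs; compare [2, 5]. The estimate in Lemma 3.1 is that of strong semismoothness, known for these functions [7, 13]. Lemma 3.2 is the usual Armijo argument, Lemma 3.3 follows [14], Lemma 4.2 follows [13], and Theorems 5.1 and 5.2 follow [4]. Our contribution is the use of (4.5), the splitting in Lemma 2.2, and the short complete proof that results. No cited result is used without proof.

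Section 2 contains everything that depends on (A1)–(A4). Section 3 introduces the two equations and the estimates common to both methods. Sections 4 and 5 treat the algorithms, with theorems numbered as in [19]. Section 6 concludes.

### 1.1 Notation and Terminology

Vector norms are Euclidean, semicolons stack vectors, and $T'$ is the Jacobian of $T$. The graph of the *B-subdifferential* $\partial_BT$ is the closure of $\{(v,T'(v)):T\text{ is differentiable at }v\}$. A sequence $v^k\to v^*$ converges *quadratically* if $\|v^{k+1}-v^*\|=O(\|v^k-v^*\|^2)$. Dotted letters denote direction vectors.

## 2 Optimality Conditions, Regularity and Boundedness

Let $u=(x;y;g;h;\lambda)\in\Re^q$, where $y=(y_1;\dots;y_m)\in\Re^{md}$, $g\in\Re^l$, $h\in\Re^\nu$ and $\lambda\in\Re^m$. Let $N$ index the coordinates of $u$ that belong to $h$ or $\lambda$, and put $\Omega=\{u:u_j\ge0,\ j\in N\}$. As in [19], define

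$$F(u)=\begin{pmatrix}-Ay-B_eg-Bh\\ (A_i^Tx-a_i+\lambda_iy_i)_{i\in M}\\ B_e^Tx-b_e\\ B^Tx-b\\ \tfrac12(1-\|y_i\|^2)_{i\in M}\end{pmatrix}.\tag{2.1}$$

We call $u$ a *KKT point* if

$$F_j(u)=0\quad(j\notin N),\qquad u_j\ge0,\ \ F_j(u)\ge0,\ \ u_jF_j(u)=0\quad(j\in N).\tag{2.2}$$

For $\dot u=(\dot x;\dot y;\dot g;\dot h;\dot\lambda)$ we have

$$F'(u)\dot u=\begin{pmatrix}-A\dot y-B_e\dot g-B\dot h\\ (A_i^T\dot x+\lambda_i\dot y_i+\dot\lambda_iy_i)_{i\in M}\\ B_e^T\dot x\\ B^T\dot x\\ (-y_i^T\dot y_i)_{i\in M}\end{pmatrix}.\tag{2.3}$$

In the inner product with $\dot u$ all mixed terms cancel:

$$\dot u^TF'(u)\dot u=\sum_{i\in M}\lambda_i\|\dot y_i\|^2.\tag{2.4}$$

Integration along segments shows that $F$ is monotone on $\Omega$, that is, $(F(u)-F(\hat u))^T(u-\hat u)\ge0$ for $u,\hat u\in\Omega$.

The dual of (1.1) maximizes $a^Ty+b_e^Tg+b^Th$ subject to $Ay+B_eg+Bh=0$, $h\ge0$ and $\|y_i\|\le1$ for $i\in M$.

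**Lemma 2.1** *If $u^*$ is a KKT point, then $x^*$ solves (1.1), $(y^*;g^*;h^*)$ solves the dual, and $\lambda_i^*=\|a_i-A_i^Tx^*\|$ for $i\in M$.*

**Proof.** By (2.2), both points are feasible, $a_i-A_i^Tx^*=\lambda_i^*y_i^*$, and $\|y_i^*\|=1$ whenever $\lambda_i^*>0$. This gives the formula for $\lambda_i^*$. For any primal and dual feasible points,

$$f(x)-a^Ty-b_e^Tg-b^Th=\sum_{i\in M}\bigl(\|a_i-A_i^Tx\|-y_i^T(a_i-A_i^Tx)\bigr)+h^T(B^Tx-b).$$

Each term on the right is nonnegative, and each vanishes at $u^*$. ∎

For a KKT point $u^*$, put $M_0=\{i:a_i=A_i^Tx^*\}=\{i:\lambda_i^*=0\}$ and

$$D=\{\dot x: B_e^T\dot x=0,\ B_i^T\dot x=0\text{ whenever }h_i^*>0\},\qquad G=\sum_{i\notin M_0}\frac1{\lambda_i^*}A_i\bigl(I-y_i^*(y_i^*)^T\bigr)A_i^T.$$

Thus $G$ is the Hessian at $x^*$ of the sum of the terms of $f$ that do not vanish there. The local hypotheses of [19] are the following.

**(A3)** $G$ is positive definite on $D$.

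**(A4)** The columns of $[A_i\ (i\in M_0),\ B_e,\ B_i\ (i\in I(x^*))]$ are linearly independent.

We shall use only the following consequence of (A3).

**(A3′)** If $\dot x\in D$ satisfies $A_i^T\dot x=0$ whenever $\|y_i^*\|<1$, and $A_i^T\dot x\in\operatorname{span}\{y_i^*\}$ whenever $\|y_i^*\|=1$, then $\dot x=0$.

**Remark 1.** Any such $\dot x$ has $G\dot x=0$, so (A3) does imply (A3′). The converse fails. For $f(x)=\|x\|$ and $X=\Re^n$, the KKT point $u^*=0$ satisfies (A3′) and (A4), but $G=0$.

Call a matrix $C=\operatorname{diag}(c_1,\dots,c_q)$ with $0\le c_j\le1$ *compatible* with $u^*$ if

$$c_j=1\ \text{ when } j\notin N\text{ or }u_j^*>0,\qquad c_j=0\ \text{ when }F_j(u^*)>0.$$

At an index where strict complementarity fails, $c_j$ may be any number in $[0,1]$.

**Lemma 2.2** *Let $u^*$ be a KKT point satisfying (A3′) and (A4), and let $C$ be compatible with $u^*$. Then $CF'(u^*)+I-C$ and $F'(u^*)C+I-C$ are nonsingular.*

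**Proof.** The two determinants are equal, since $\det(I+CU)=\det(I+UC)$ with $U=F'(u^*)-I$. Let $\dot u$ be a null vector of the first matrix, and put $\dot F=F'(u^*)\dot u$. Then

$$c_j\dot F_j+(1-c_j)\dot u_j=0\quad\text{for all }j.$$

Hence $\dot u_j\dot F_j\le0$ for all $j$, and (2.4) gives $\dot y_i=0$ for $i\notin M_0$.

Moreover, $\dot F_j=0$ where $c_j=1$, and $\dot u_j=0$ where $c_j=0$. By compatibility and (2.3), we obtain the two separate systems

$$\dot x\in D,\qquad A_i^T\dot x=-\dot\lambda_iy_i^*\quad(i\in M),\qquad \dot\lambda_i=0\ \text{ if }\|y_i^*\|<1,$$

and

$$\sum_{i\in M_0}A_i\dot y_i+B_e\dot g+B\dot h=0,\qquad \dot h_i=0\ \text{ if }i\notin I(x^*).$$

By (A3′), the first gives $\dot x=0$ and then $\dot\lambda=0$. By (A4), the second gives $(\dot y;\dot g;\dot h)=0$. ∎

**Lemma 2.3** *Assume (A1) and (A2). Let $\{u^k\}\subset\Omega$ satisfy $\sup_kF(u)^Tu^k<\infty$ for each $u\in\Omega$. Then $\{u^k\}$ is bounded.*

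**Proof.** Since $f(x)\ge\|A^Tx-a\|$, (A1) makes $f$ coercive. So (1.1) has a solution $\bar x$.

Suppose that, along a subsequence, $\|u^k\|\to\infty$ and $u^k/\|u^k\|\to\dot u$. Then $\dot u\in\Omega$, $\|\dot u\|=1$, and $F(u)^T\dot u\le0$ for all $u\in\Omega$. With $g=0$ and $h=0$, this says that

$$-\dot x^TAy+\sum_{i}\dot y_i^T(A_i^Tx-a_i+\lambda_iy_i)+\dot g^T(B_e^Tx-b_e)+\dot h^T(B^Tx-b)+\tfrac12\sum_{i}\dot\lambda_i(1-\|y_i\|^2)\le0$$

for all $x$, all $y$ and all $\lambda\ge0$.

Taking $y=\dot y$ and letting every $\lambda_i\to\infty$ gives $\dot y=0$. Taking $x=\bar x$ and $y=0$ then leaves only nonnegative terms, so $\dot\lambda=0$ and $\dot h_i=0$ for $i\notin I(\bar x)$. The left side is now affine in $(x,y)$ and bounded above. Its linear part therefore vanishes:

$$A^T\dot x=0,\qquad B_e\dot g+B\dot h=0.$$

By (A1) and (A2), $\dot u=0$, a contradiction. ∎

## 3 Reformulation

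We recall the two equations solved in [19]. The first is a smoothed and regularized form of Robinson's normal equation [17]. For $v=(t;z)\in\Re\times\Re^q$, let

$$P_j(v)=z_j\quad(j\notin N),\qquad P_j(v)=\tfrac12\Bigl(z_j+\sqrt{z_j^2+4t^2}\Bigr)\quad(j\in N),$$

and define

$$H(v)=(t;R(v)),\qquad R(v)=F(P(v))+(1+t)z-P(v).\tag{3.1}$$

With $v$ we associate $u=P(v)\in\Omega$ and $w=u-z$. Directly from the definitions,

$$w_j=0\quad(j\notin N),\qquad w_j\ge0,\ \ u_jw_j=t^2\quad(j\in N),\qquad R(v)=F(u)+tu-(1+t)w.\tag{3.2}$$

In particular, if $H(v)=0$, then $w=F(u)$ and $u$ is a KKT point.

The second equation uses the Fischer–Burmeister function $\psi(r,s)=\sqrt{r^2+s^2}-r-s$, which vanishes exactly when $r,s\ge0$ and $rs=0$. Define

$$\Phi_j(u)=\pm F_j(u)\quad(j\notin N),\qquad \Phi_j(u)=\psi(u_j,\theta_jF_j(u))\quad(j\in N).\tag{3.3}$$

The sign is minus in the $x$-block and plus elsewhere. The factor $\theta_j$ is $1$ in the $h$-block and $2$ in the $\lambda$-block. The zeros of $\Phi$ are the KKT points.

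Both $T=H$ and $T=\Phi$ have the form

$$T(v)=Q\bigl(v,(\|L_j(v)\|)_{j\in N}\bigr)$$

with polynomial mappings $Q$ and $L_j$. Indeed, take $L_j=(z_j;2t)$ for $H$ and $L_j=(u_j;\theta_jF_j(u))$ for $\Phi$. In particular, $T$ is locally Lipschitz.

Let $\mathcal W_T(v)$ be the set of matrices given by the chain rule when the derivative of $\|L_j\|$ is taken to be $\xi_j^TL_j'(v)$, where $\xi_j\in\Re^2$ is any vector with

$$\|\xi_j\|\le1,\qquad \xi_j^TL_j(v)=\|L_j(v)\|.\tag{3.4}$$

If $L_j(v)\ne0$, this forces $\xi_j=L_j(v)/\|L_j(v)\|$. So where no $L_j$ vanishes, $T$ is smooth and $\mathcal W_T(v)=\{T'(v)\}$. Since the unit disc is compact, $\mathcal W_T$ is bounded on bounded sets and has a closed graph.

**Lemma 3.1** *Fix $v^*$. As $v\to v^*$, uniformly for $W\in\mathcal W_T(v)$,*

$$T(v^*)=T(v)+W(v^*-v)+O(\|v-v^*\|^2).$$

**Proof.** For $\xi_j$ as in (3.4),

$$\|L_j(v^*)\|=\|L_j(v)\|+\xi_j^T\bigl(L_j(v^*)-L_j(v)\bigr)+O(\|v-v^*\|^2).$$

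If $L_j(v^*)\ne0$, this is Taylor's formula. If $L_j(v^*)=0$, it holds with zero remainder by (3.4). Now apply Taylor's formula to $L_j$ and $Q$. ∎

Both methods set $v^{k+1}=v^k+\alpha_k\Delta^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that

$$\varphi(v^k+\alpha\Delta^k)\le\varphi(v^k)-\sigma\alpha\mu_k.\tag{3.5}$$

Here $\delta\in(0,1)$, $\sigma\in(0,\frac12)$, and $\varphi\ge0$ is continuously differentiable on an open set $\mathcal O$ containing the iterates. The numbers $\mu_k$ satisfy $0<\mu_k\le-\nabla\varphi(v^k)^T\Delta^k$, so (3.5) holds for all small $\alpha>0$ and $\alpha_k$ exists.

**Lemma 3.2** *In this setting, $\mu_k\to0$ along any subsequence on which $\Delta^k$ is bounded and $v^k$ converges to a point of $\mathcal O$.*

**Proof.** Otherwise, along a further subsequence, $(v^k,\Delta^k,\mu_k)\to(v,\Delta,\mu)$ with $v\in\mathcal O$ and $0<\mu\le-\nabla\varphi(v)^T\Delta$. Choose a power $\alpha$ of $\delta$ with $v+\alpha\Delta\in\mathcal O$ and $\varphi(v+\alpha\Delta)<\varphi(v)-\sigma\alpha\mu$. By continuity, $\alpha_k\ge\alpha$ for large $k$ in the subsequence. The decreasing nonnegative sequence $\varphi(v^k)$ then drops by at least $\sigma\alpha\mu/2$ infinitely often, which is impossible. ∎

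**Lemma 3.3** *Let $T(v^*)=0$, and let $\mathcal G$ be a set of pairs $(v,W)$ with $W\in\mathcal W_T(v)$. Suppose that $W$ is nonsingular whenever $(v^*,W)$ lies in the closure of $\mathcal G$. Then there is $c>0$ such that, for all $(v,W)\in\mathcal G$ with $v$ near $v^*$, the matrix $W$ is nonsingular, and every $\Delta$ with $\|T(v)+W\Delta\|\le\|T(v)\|^2$ satisfies*

$$\|v+\Delta-v^*\|\le c\|v-v^*\|^2,\qquad\|T(v+\Delta)\|\le c\|T(v)\|^2,\qquad\|\Delta\|\le c\|T(v)\|.\tag{3.6}$$

**Proof.** By compactness, $W^{-1}$ exists and both $W$ and $W^{-1}$ are uniformly bounded for $v$ near $v^*$. Put $\varepsilon=\|v-v^*\|$. Lemma 3.1 gives $T(v)=W(v-v^*)+O(\varepsilon^2)$. Hence $\|T(v)\|=O(\varepsilon)$, $\varepsilon=O(\|T(v)\|)$, and

$$W(v+\Delta-v^*)=T(v)+W\Delta+O(\varepsilon^2)=O(\varepsilon^2).$$

This proves the first bound. The second follows because $T$ is locally Lipschitz, and the third because $\|\Delta\|\le\varepsilon+O(\varepsilon^2)$. ∎

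## 4 The Smoothing Newton Method

For $t>0$, $H$ is smooth and (3.1) gives

$$H'(v)=\begin{pmatrix}1&0\\ *&F'(u)C+(1+t)I-C\end{pmatrix},\qquad C=\frac{\partial P}{\partial z}=\operatorname{diag}(c_1,\dots,c_q),\tag{4.1}$$

where $c_j=1$ for $j\notin N$ and $c_j=u_j/(u_j+w_j)\in(0,1)$ for $j\in N$. The block $*$ will not matter.

**Lemma 4.1** *If $t>0$, then $H'(v)$ is nonsingular.*

**Proof.** Multiply the lower right block on the left by $C$. The result is $CF'(u)C$ plus a positive diagonal matrix. By (2.4), its quadratic form is positive definite. ∎

Let $\Psi=\|H\|^2$.

**Algorithm 4.1** ([19])

**Step 0.** Take $\bar t>0$, $\gamma,\delta\in(0,1)$ with $\gamma\bar t<1$, and $\sigma\in(0,\frac12)$. Start at $v^0=(\bar t;z^0)$ with any $z^0\in\Re^q$, and put $k=0$.

**Step 1.** Stop if $H(v^k)=0$. Otherwise put $\beta_k=\gamma\min\{1,\Psi(v^k)\}$ and solve

$$H(v^k)+H'(v^k)\Delta^k=(\beta_k\bar t;0).\tag{4.2}$$

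**Step 2.** Find $\alpha_k$ by (3.5), with $\varphi=\Psi$ and $\mu_k=2(1-\gamma\bar t)\Psi(v^k)$. Put $v^{k+1}=v^k+\alpha_k\Delta^k$, increase $k$, and return to Step 1.

**Lemma 4.2** *Algorithm 4.1 generates an infinite sequence, and $0<\mu_k\le-\nabla\Psi(v^k)^T\Delta^k$. With $\kappa=\max\{1,\Psi(v^0)\}/(\gamma\bar t)$,*

$$0<t^k\le\bar t,\qquad\Psi(v^k)\le\kappa t^k.\tag{4.3}$$

**Proof.** We show by induction that

$$0<\beta_k\bar t\le t^k\le\bar t.\tag{4.4}$$

This is clear for $k=0$. If it holds for $k$, then $H(v^k)\ne0$, and (4.2) is solvable by Lemma 4.1. Since $t^k\le\sqrt{\Psi(v^k)}$ and $\beta_k\le\gamma\sqrt{\Psi(v^k)}$,

$$\nabla\Psi(v^k)^T\Delta^k=-2\Psi(v^k)+2\beta_k\bar t\,t^k\le-\mu_k<0.$$

So $\alpha_k$ exists and $\Psi(v^{k+1})<\Psi(v^k)$. The first row of (4.2) gives

$$t^{k+1}=(1-\alpha_k)t^k+\alpha_k\beta_k\bar t\in[\beta_k\bar t,\ t^k].$$

Thus $0<\beta_{k+1}\le\beta_k$, and (4.4) holds for $k+1$. Finally, $\Psi(v^k)\le\Psi(v^0)$ gives $\Psi(v^k)\le\kappa\beta_k\bar t\le\kappa t^k$. ∎

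**Theorem 4.1** *Assume (A1) and (A2). The sequence $\{v^k\}$ of Algorithm 4.1 is bounded, $t^k\to0$, and $H(v^k)\to0$. Hence accumulation points exist, each of them is a zero $v^*$ of $H$, and $P(v^*)$ is a KKT point.*

**Proof.** Fix $\hat u\in\Omega$, and let $t,u,w,R$ be the quantities associated with $v^k$. By (3.2), $w^Tu=|N|t^2$ and $w^T\hat u\ge0$. Using in turn monotonicity, (3.2), completion of the square and (4.3), we get

$$\begin{aligned}F(\hat u)^T(u-\hat u)&\le F(u)^T(u-\hat u)\\ &=(R-t\hat u)^T(u-\hat u)-t\|u-\hat u\|^2+(1+t)w^T(u-\hat u)\\ &\le\frac{\|R-t\hat u\|^2}{4t}+(1+t)|N|t^2\\ &\le\frac{\kappa+\bar t\,\|\hat u\|^2}{2}+(1+\bar t)|N|\bar t^{\,2}.\end{aligned}\tag{4.5}$$

The last line does not depend on $k$, so $u^k=P(v^k)$ is bounded by Lemma 2.3. Since $(1+t^k)z^k=R(v^k)-F(u^k)+u^k$, the sequence $\{v^k\}$ is bounded too.

Suppose that a subsequence converges to $v^*$ with $t^*>0$. By Lemma 4.1 and continuity, $\Delta^k$ is bounded along it. Lemma 3.2, with $\mathcal O=\{v:t>0\}$, gives $\Psi(v^*)=0$. This contradicts $\Psi(v^*)\ge(t^*)^2$. Hence $t^k\to0$, and $H(v^k)\to0$ by (4.3). ∎

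Let $\mathcal A(v^*)$ be the set of limits of $H'(v)$ along sequences $v\to v^*$ with $t>0$.

**Theorem 4.2** *Assume (A1) and (A2). Let $v^*$ be an accumulation point of the sequence of Algorithm 4.1, and let every matrix in $\mathcal A(v^*)$ be nonsingular. Then $v^k\to v^*$ quadratically, and $\Psi(v^{k+1})=O(\Psi(v^k)^2)$.*

**Proof.** By Theorem 4.1, $H(v^*)=0$. Apply Lemma 3.3 with $\mathcal G=\{(v,H'(v)):t>0\}$. Since $\beta_k\bar t\le\Psi(v^k)$, the bounds (3.6) hold for $\Delta^k$ whenever $v^k$ is near $v^*$. On a small enough ball about $v^*$ they give

$$\Psi(v^k+\Delta^k)\le c^2\Psi(v^k)^2\le(1-2\sigma)\Psi(v^k),$$

so $\alpha_k=1$. Take the radius of the ball below $1/(2c)$. Then each step from a point of the ball at least halves the distance to $v^*$. Some iterate lies in the ball, so all later ones do, and they converge to $v^*$. The rates are those of (3.6). ∎

**Proposition 4.1** *If $H(v^*)=0$ and $u^*=P(v^*)$ satisfies (A3′) and (A4), then every matrix in $\mathcal A(v^*)$ is nonsingular.*

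**Proof.** Pass to the limit in (4.1) along a subsequence on which $C$ converges. We have $u\to u^*$ and $w\to F(u^*)$. Since $c_j=u_j/(u_j+w_j)$ for $j\in N$, the limit $C$ is compatible with $u^*$. The limiting diagonal blocks are $1$ and $F'(u^*)C+I-C$, and Lemma 2.2 applies. ∎

Theorems 4.1 and 4.2, Proposition 4.1 and Remark 1 now give the main result for this method.

**Theorem 4.3** *Assume (A1) and (A2). Let $v^*$ be an accumulation point of the sequence of Algorithm 4.1. If $P(v^*)$ satisfies (A3) and (A4), or only (A3′) and (A4), then $v^k\to v^*$ quadratically.*

## 5 The Generalized Damped Newton Method

Let $\Theta=\frac12\|\Phi\|^2$. Assumptions (A1) and (A2) are not used in this section.

**Lemma 5.1** *For every $u$, $\emptyset\ne\partial_B\Phi(u)\subseteq\mathcal W_\Phi(u)$. The function $\Theta$ is continuously differentiable, and $\nabla\Theta(u)=W^T\Phi(u)$ for all $W\in\mathcal W_\Phi(u)$.*

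**Proof.** If $L_j(u)=0$, then $\|L_j\|$ has a minimum at $u$ and grows at least linearly in the $j$th coordinate direction. So it is not differentiable at $u$, and neither is $\Phi_j$. Thus $\Phi$ is differentiable exactly on the dense set where no $L_j$ vanishes. The first claim follows because $\mathcal W_\Phi$ is locally bounded and has a closed graph.

The gradient of $\frac12\psi^2$ at $\zeta\ne0$ is $\psi(\zeta)\bigl(\zeta/\|\zeta\|-(1;1)\bigr)$. Since $\psi(\zeta)=O(\|\zeta\|)$, the gradient also exists at the origin, is zero there, and is continuous. The chain rule gives the remaining claims. ∎

**Algorithm 5.1** ([19])

**Step 0.** Take $u^0\in\Re^q$, $\delta\in(0,1)$, $\sigma\in(0,\frac12)$, $\eta>0$ and $\omega>2$. Put $k=0$.

**Step 1.** Stop if $\nabla\Theta(u^k)=0$. Otherwise pick $W^k\in\partial_B\Phi(u^k)$ and solve $\Phi(u^k)+W^k\Delta^k=0$. If there is no solution, or if $\nabla\Theta(u^k)^T\Delta^k>-\eta\|\Delta^k\|^\omega$, use $\Delta^k=-\nabla\Theta(u^k)$ instead.

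**Step 2.** Find $\alpha_k$ by (3.5), with $\varphi=\Theta$ and $\mu_k=-\nabla\Theta(u^k)^T\Delta^k$. Put $u^{k+1}=u^k+\alpha_k\Delta^k$, increase $k$, and return to Step 1.

By Lemma 5.1, a solution of the Newton equation satisfies $\nabla\Theta(u^k)^T\Delta^k=-\|\Phi(u^k)\|^2$. Whichever direction is used, therefore, $\mu_k>0$ and

$$\mu_k\in\bigl\{\|\Phi(u^k)\|^2,\ \|\nabla\Theta(u^k)\|^2\bigr\},\qquad\|\Delta^k\|\le\max\Bigl\{\bigl(\|\Phi(u^k)\|^2/\eta\bigr)^{1/\omega},\ \|W^k\|\,\|\Phi(u^k)\|\Bigr\}.\tag{5.1}$$

In the rest of this section, $\{u^k\}$ is an infinite sequence generated by Algorithm 5.1.

**Theorem 5.1** *The gradient $\nabla\Theta$ vanishes at every accumulation point of $\{u^k\}$. If an accumulation point $u^*$ is an isolated zero of $\Phi$, then $u^k\to u^*$.*

**Proof.** By (5.1) and Lemma 3.2, either $\Phi$ or $\nabla\Theta$ vanishes at an accumulation point. In both cases $\nabla\Theta$ does.

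For the second claim, $\Theta(u^k)$ decreases to $\Theta(u^*)=0$. Take any $\varepsilon>0$ such that $u^*$ is the only zero of $\Phi$ with $\|u-u^*\|\le2\varepsilon$. Then $\Theta$ has a positive minimum on the shell $\varepsilon\le\|u-u^*\|\le2\varepsilon$, so the iterates eventually avoid this shell. By (5.1), for large $k$ a step from a point with $\|u^k-u^*\|<\varepsilon$ has length below $\varepsilon$, and cannot cross the shell. Since $u^*$ is an accumulation point, $\|u^k-u^*\|<\varepsilon$ for all large $k$. ∎

**Theorem 5.2** *Let $u^*$ be an accumulation point of $\{u^k\}$ with $\Phi(u^*)=0$, and let every matrix in $\partial_B\Phi(u^*)$ be nonsingular. Then $u^k\to u^*$ quadratically.*

**Proof.** Apply Lemma 3.3 with $\mathcal G$ the graph of $\partial_B\Phi$, which is closed. For $u^k$ in a small ball about $u^*$, the Newton equation is solvable. Since $\omega>2$ and $\sigma<\frac12$, (3.6) gives, after shrinking the ball,

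$$\eta\|\Delta^k\|^\omega\le\|\Phi(u^k)\|^2,\qquad\Theta(u^k+\Delta^k)\le(1-2\sigma)\Theta(u^k).$$

So the Newton direction is used, with $\alpha_k=1$. If the radius is below $1/(2c)$, each such step at least halves the distance to $u^*$. Some iterate lies in the ball, so $u^k\to u^*$ at the rate given by (3.6). ∎

**Proposition 5.1** *If a KKT point $u^*$ satisfies (A3′) and (A4), then every $W\in\mathcal W_\Phi(u^*)$ is nonsingular.*

**Proof.** For $j\notin N$, row $j$ of $W$ is $\pm F_j'(u^*)$; put $c_j=1$. For $j\in N$, write $\xi_j=(1-r_j;1-s_j)$ in (3.4). Since $\|\xi_j\|\le1$, the numbers $r_j$ and $s_j$ are nonnegative and not both zero. We have

$$(W\dot u)_j=-r_j\dot u_j-\theta_js_jF_j'(u^*)\dot u.$$

Put $c_j=\theta_js_j/(r_j+\theta_js_j)$. If $u_j^*>0$, then $\xi_j=(1;0)$ and $c_j=1$. If $F_j(u^*)>0$, then $\xi_j=(0;1)$ and $c_j=0$. Thus $C$ is compatible with $u^*$, and each row of $W$ is a nonzero multiple of the corresponding row of $CF'(u^*)+I-C$. Lemma 2.2 applies. ∎

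Theorem 5.2, Lemma 5.1, Proposition 5.1 and Remark 1 give the main result for the second method.

**Theorem 5.3** *Let $u^*$ be an accumulation point of $\{u^k\}$ with $\Phi(u^*)=0$. If $u^*$ satisfies (A3) and (A4), or only (A3′) and (A4), then $u^k\to u^*$ quadratically.*

## 6 Conclusion

We have given elementary proofs of the six convergence theorems of [19], with (A3) relaxed to (A3′). The identity (2.4) supplies both the bound on the smoothing iterates and the nonsingularity of the limiting Newton matrices. Strict complementarity plays no role, because the inequality $\dot u_j\dot F_j\le0$ in Lemma 2.2 holds for every $c_j\in[0,1]$.

For Algorithm 5.1, [19] asks when the iterates are bounded and when a stationary point of $\Theta$ is a zero of $\Phi$. We have not addressed these questions. The iterates of that method may leave $\Omega$, and $F$ is not monotone on the whole space.
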